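# TWO CHARACTERIZATIONS OF IMSETS AND A LOWER BOUND FOR EXACT ADDITIVE INFERENCE OF CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract** Studený's facial mechanism translates conditional independence statements into vectors (imsets), joins information by addition, and reads consequences from the faces of the cone generated by the statements. We allow an arbitrary translation of elementary statements into real vectors. If the resulting mechanism derives the semigraphoid rules and draws no false conclusion about Markov chains, then the vectors are imsets, up to a linear isomorphism and positive factors. Hence it derives exactly the facial implications. It follows that the supermodular cone is projectively unique. Secondly, an additive integer code which loses no information about measures on $n$ variables needs $2^n-n-1$ coordinates, and only imsets, with the same freedom, attain this bound. Finally, if auxiliary generators may be added to the cone, probabilistic implication for finite-valued variables can be matched exactly, but the least number of such generators is $2^{2^{n\pm O(\log n)}}$.

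**INDEX TERMS:** Conditional independence, imset, facial implication, Markov chain, projective uniqueness, lower bound.

## PREFACE

The mechanism of Studený [1995] stores information about conditional independence (CI) among $n$ variables in $2^n-n-1$ integers and combines sources by summation. It is stronger than semigraphoid inference, but it misses some sound rules, such as (B.1) and (B.2) in the Conclusions of that paper. Those Conclusions suggest that a modified mechanism might fit the CI-structures of a suitable class of measures, possibly of all discrete measures, and remain efficient.

Two ingredients of such a mechanism can be modified: the vectors assigned to the statements, and the cone which orders them. Section 2 shows that changing the vectors alone gains nothing, provided that the semigraphoid rules are kept and the class of measures contains Markov chains. It also shows that the number of integers cannot be reduced. Section 3 allows both changes. It shows that an exact fit to all finite-valued measures needs doubly exponentially many generators.

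Earlier work takes the imsets as given. Matúš [2004] and Hemmecke et al. [2008] treat the semigraphoid rules as additive relations with unit coefficients. Kashimura et al. [2011] study relations among elementary imsets, and Bouckaert et al. [2010] test facial implication by linear programming. Here no linear relation is assumed: both the relations and their coefficients are deduced. We know of no earlier uniqueness theorem of this kind.

As for exact mechanisms, the cone of information inequalities is not polyhedral for $n\ge4$ [Matúš, 2007], and membership in it is undecidable [Chen, 2026]. Probabilistic implication is also undecidable [Li, 2023; Kühne and Yashfe, 2022]. These results leave room for a cone of moderate size, chosen separately for each $n$, which gives the right implications. Theorem 3.1 excludes it. The constructions needed for that theorem are placed in two appendices.

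## NOTATION

The basic set is $N=\{1,\dots,n\}$ with $n\ge3$, and juxtaposition of sets means union. Put $\mathcal U=\{S\subset N;\ \operatorname{card}S\ge2\}$, so that $\operatorname{card}\mathcal U=2^n-n-1$. The vector $\delta_S\in\mathbb R^{\mathcal U}$ is the indicator of $S$; it is zero when $\operatorname{card}S\le1$. Logarithms are binary.

A *measure* is a joint distribution of finite-valued variables. A triplet $\langle A,B|C\rangle$ of disjoint sets *holds* if $A$ and $B$ are conditionally independent given $C$. The set of *elementary* triplets $\langle ab|K\rangle=\langle ba|K\rangle$, where $a,b$ are single variables, is denoted by $E$. By the chain rule, every triplet is equivalent to a set of elementary ones.

A *model* is a subset of $E$. A *list* is a finite family of triplets, with repetitions allowed; outside the appendices its members are elementary. We write $L\models e$ if $e$ holds for every measure for which the list $L$ holds.

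The *elementary imset* of $e=\langle ab|K\rangle$ is
$$u_e=\delta_{abK}+\delta_K-\delta_{aK}-\delta_{bK}.$$
Its scalar product with the multiinformation function of a measure is the conditional mutual information $I(a;b|K)$. This number is nonnegative and vanishes iff $e$ holds.

## 1 ADDITIVE MECHANISMS

**DEFINITION 1.1** (additive mechanism)
A *mechanism* consists of a mapping $\varphi$ of $E$ into a real vector space and a finite set $G$ of vectors, called *auxiliary generators*. Put $\varphi(L)=\sum_{e\in L}\varphi(e)$ and define
$$L\to e\iff k\,\varphi(L)-\varphi(e)\in\operatorname{cone}(\varphi(E)\cup G)\ \text{ for some }k\in\mathbb N .$$
The mechanism is

- *pure* if $G=\emptyset$;
- *sound for a model* $M$ if $L\subset M$ and $L\to e$ imply $e\in M$;
- *exact* if $\to$ coincides with $\models$.

The *rank* of $\varphi$ is the dimension of the span of $\varphi(E)$. We say that $\varphi$ is of *imset type* if $\varphi(e)=\lambda_e\Psi(u_e)$ for all $e$, where $\lambda_e>0$ and $\Psi$ is an injective linear map on $\mathbb R^{\mathcal U}$.

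Geometrically, $L\to e$ says that $\varphi(e)$ lies in the least face of the cone containing the images of all members of $L$. The pure mechanism $\varphi(e)=u_e$ gives *facial implication*. So does every pure mechanism of imset type.

**DEFINITION 1.2** (test models)
Each of the following models is specified by the triplets it omits.

- The *chain model* of a sequence $(v_1,\dots,v_k)$ of distinct variables, $k\ge2$, omits $\langle ab|K\rangle$ iff $a,b$ occur in the sequence and no element of $K$ occurs between them.
- The *copy model* of $S\in\mathcal U$ omits $\langle ab|K\rangle$ iff $a,b\in S$ and $K\cap S=\emptyset$.
- The *parity model* of $S\in\mathcal U$ omits $\langle ab|K\rangle$ iff $a,b\in S\subset abK$.

All three are CI-structures of measures. For the first, take a Markov chain of fair bits with flip probability $1/3$. For the second, let the variables in $S$ equal one fair bit. For the third, let them be uniformly distributed bits with even sum. The remaining variables are independent fair bits.

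**LEMMA 1.1** A pure mechanism is sound for $M$ iff there is a linear functional which is zero at $\varphi(e)$ for $e\in M$ and positive at $\varphi(e)$ for $e\notin M$. Such a functional will be called a *witness* of $M$.

*Proof* A witness clearly gives soundness. Conversely, let $F$ be the least face containing $\varphi(M)$. By soundness, $\varphi(e)\in F$ iff $e\in M$. Every face of a polyhedral cone is the zero set, within the cone, of a functional nonnegative on the cone. ∎

## 2 UNIQUENESS OF IMSETS

### 2.1 Recovering the Imsets

Call $\varphi$ *balanced* if, for all distinct $a,b,c$ and all $K\subset N\setminus abc$, there are positive numbers $\alpha,\beta,\alpha',\beta'$ with
$$\alpha\,\varphi\langle ab|K\rangle+\beta\,\varphi\langle ac|bK\rangle=\alpha'\varphi\langle ac|K\rangle+\beta'\varphi\langle ab|cK\rangle. \tag{2.1}$$
These numbers may depend on $a,b,c,K$. For imsets they all equal 1.

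**LEMMA 2.1** A balanced mapping of rank at least $2^n-n-1$ is of imset type.

*Proof* Multiplying individual vectors $\varphi(e)$ by positive numbers affects neither the assumptions nor the conclusion. There are four steps.

**I. A basis.** Call $abK$ the *top* of $\langle ab|K\rangle$. Let $V_k$ be the span of the vectors whose tops have at most $k$ elements; thus $V_1=0$.

By (2.1), the vectors with a given top of cardinality $k$ are positive multiples of each other modulo $V_{k-1}$. Hence one vector for each top gives a spanning set. By the assumption on the rank, it is a basis. In particular, vectors with different tops of cardinality $k$ are linearly independent modulo $V_{k-1}$.

Rescale so that vectors with the same top of cardinality $k$ are congruent modulo $V_{k-1}$. Then $\beta=\beta'$ in (2.1), and we may take both equal to 1.

**II. The coefficients depend only on the tops.** Fix $S$ of cardinality $k\ge3$ and write
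$$y_{ab}=\varphi\langle ab|S\setminus ab\rangle,\qquad x_{ab}^c=\varphi\langle ab|S\setminus abc\rangle .$$
The top of $x_{ab}^c$ is $S\setminus c$. Equation (2.1) now reads $y_{ab}-y_{ac}=\alpha x_{ab}^c-\alpha'x_{ac}^b$.

Add the three equations obtained by permuting $a,b,c$ cyclically. The left sides cancel, and $x_{ab}^c,x_{ac}^b,x_{bc}^a$ are independent. So $x_{ab}^c$ has the same positive coefficient $\alpha(ab;c)$ in the two equations containing it. Thus
$$y_{ab}-y_{ac}=\alpha(ab;c)\,x_{ab}^c-\alpha(ac;b)\,x_{ac}^b .$$

If $k\ge4$, take distinct $a,b,c,d\in S$ and add the expressions for $y_{ab}-y_{ac}$, $y_{ac}-y_{ad}$ and $y_{ad}-y_{ab}$:
$$\begin{aligned}0={}&[\alpha(ab;c)x_{ab}^c-\alpha(ad;c)x_{ad}^c]+[\alpha(ac;d)x_{ac}^d-\alpha(ab;d)x_{ab}^d]\\&+[\alpha(ad;b)x_{ad}^b-\alpha(ac;b)x_{ac}^b].\end{aligned}\tag{2.2}$$
The three brackets belong to three different tops. Reduction modulo $V_{k-2}$ gives $\alpha(ab;c)=\alpha(ad;c)$. Hence $\alpha(ab;c)$ depends only on $S$ and $c$, which is also trivially true for $k=3$. Denote it by $\alpha_S(c)$, so that
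$$y_{ab}-y_{ac}=\alpha_S(c)\,x_{ab}^c-\alpha_S(b)\,x_{ac}^b. \tag{2.3}$$

**III. The coefficients can be removed.** Let $k\ge4$ and $K=S\setminus abcd$. Apply (2.3), for the sets $S\setminus c$, $S\setminus d$ and $S\setminus b$, to the three brackets in (2.2). For instance,
$$x_{ab}^c-x_{ad}^c=\alpha_{S\setminus c}(d)\,\varphi\langle ab|K\rangle-\alpha_{S\setminus c}(b)\,\varphi\langle ad|K\rangle .$$
We obtain a vanishing combination of the independent vectors $\varphi\langle ab|K\rangle$, $\varphi\langle ac|K\rangle$ and $\varphi\langle ad|K\rangle$. The coefficient of the first gives
$$\alpha_S(c)\,\alpha_{S\setminus c}(d)=\alpha_S(d)\,\alpha_{S\setminus d}(c). \tag{2.4}$$

For $T\in\mathcal U$, pass from $N$ to $T$ by deleting elements one at a time. Let $w(T)$ be the product of the numbers $\alpha_S(c)$ over the steps from $S$ to $S\setminus c$. By (2.4), exchanging two consecutive deletions does not change this product. So $w$ is well defined, and $w(S\setminus c)=w(S)\alpha_S(c)$.

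Multiply every vector with top $T$ by $w(T)$. Then (2.3) becomes
$$y_{ab}-y_{ac}=x_{ab}^c-x_{ac}^b. \tag{2.5}$$

**IV. The linear map.** Put $h_S=0$ for $\operatorname{card}S\le1$. For larger $S$ define recursively
$$h_S=\varphi\langle ab|S\setminus ab\rangle+h_{S\setminus a}+h_{S\setminus b}-h_{S\setminus ab}.$$
We check by induction that the choice of $a,b\in S$ is immaterial. For $\operatorname{card}S\ge3$, equation (2.5) and the induction hypothesis give
$$y_{ab}-y_{ac}=h_{S\setminus c}-h_{S\setminus ac}-h_{S\setminus b}+h_{S\setminus ab}.$$
This says that the pairs $ab$ and $ac$ yield the same $h_S$.

The linear map $\Psi(\delta_S)=h_S$ therefore sends each $u_e$ to the rescaled $\varphi(e)$. It is injective by the assumption on the rank. ∎

### 2.2 Mechanisms Sound for Markov Chains

Only one consequence of the semigraphoid axioms will be needed:
$$\langle ab|K\rangle,\ \langle ac|bK\rangle\ \to\ \langle ac|K\rangle. \tag{S}$$

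**LEMMA 2.2** Let $\varphi$ be a pure mechanism which is sound for all chain models.

a) Its rank is at least $2^n-n-1$.

b) If it derives every instance of (S), it is balanced.

*Proof* a) For $T\in\mathcal U$, let $\ell_T$ be a witness of the chain running through $T$ in increasing order. For $S\in\mathcal U$, put $e_S=\langle\min S,\max S\,|\,N\setminus S\rangle$. Then $\ell_S(\varphi(e_S))>0$.

If $\ell_T(\varphi(e_S))\neq0$, then $T$ contains $\min S$ and $\max S$, and all its elements between these two lie in $S$. So either the interval $[\min T,\max T]$ is longer than $[\min S,\max S]$, or the intervals coincide and $T\subset S$.

Order $\mathcal U$ by decreasing length of the interval and then by increasing cardinality. The matrix $(\ell_T(\varphi(e_S)))$ is then triangular with nonzero diagonal.

b) Fix $a,b,c,K$. Put $R=N\setminus abcK$ and
$$x=\langle ab|K\rangle,\quad y=\langle ab|cK\rangle,\quad x'=\langle ac|K\rangle,\quad y'=\langle ac|bK\rangle,\quad Q=\{x,y,x',y'\}.$$
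A *relation* is a vector $z\in\mathbb R^E$ with $\sum_e z(e)\varphi(e)=0$. Two instances of (S) provide relations $z$ and $\tilde z$ such that
$$z\le0\text{ outside }\{x,y'\},\quad z(x')<0;\qquad \tilde z\le0\text{ outside }\{x',y\},\quad\tilde z(x)<0 .$$
We show that $z$ has the form (2.1).

**I. The supports.** Let $F$ consist of all triplets $\langle ab|J\rangle$ and $\langle ac|J\rangle$ with $J\supset K$. Every $e\notin F$ is omitted by a chain model containing $Q$:

- If $e=\langle ij|J\rangle$ and the pair $ij$ is neither $ab$ nor $ac$, use the chain $(i,j)$.
- If $e=\langle ab|J\rangle$ or $e=\langle ac|J\rangle$, choose $v\in K\setminus J$ and use $(a,v,b)$ or $(a,v,c)$, respectively.

The witness of this model vanishes on $Q$, and both relations are nonpositive outside $Q$. Applying the witness gives $z(e)=\tilde z(e)=0$.

**II. The signs on $Q$.** A triplet in $F\setminus Q$ has an element of $R$ in its condition. List $R$ in any order; it may be empty. The chain models of
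$$(a,R,b),\qquad(a,R,c),\qquad(a,R,c,b)$$
all contain $F\setminus Q$. From $Q$ they omit exactly $\{x,y\}$, $\{x',y'\}$ and $\{x,x',y'\}$, respectively.

Their witnesses give three linear equations for $z|_Q$ and $\tilde z|_Q$, with these supports and with positive coefficients. The equations are independent. Hence $\tilde z|_Q=-\rho\,z|_Q$ for some $\rho\ne0$.

The first equation and $\tilde z(x)<0$ give $\tilde z(y)>0$. Since $z(y)\le0$, we get $\rho>0$, $z(y)<0$ and $z(x)>0$. The second equation and $z(x')<0$ give $z(y')>0$.

**III. Nothing remains outside $Q$.** The relation $\rho z+\tilde z$ is zero on $Q$ and nonpositive elsewhere. Every triplet is omitted by some chain model, so the sum of the witnesses of all chain models is positive on every $\varphi(e)$. This forces $\rho z+\tilde z=0$. Both summands are nonpositive outside $Q$, so $z$ vanishes there. ∎

**THEOREM 2.1** (first characterization)
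For a pure mechanism $\varphi$ the following conditions are equivalent:

a) $\varphi$ is sound for all chain models and derives every instance of (S);

b) $\varphi$ is of imset type;

c) its implication is facial implication.

*Proof* Lemmas 2.2 and 2.1 show that a) implies b). That b) implies c) was noted after Definition 1.1. Facial implication derives (S), because imsets satisfy (2.1). It is sound for the CI-structure of every measure, because the multiinformation function is a witness. So c) implies a). ∎

Thus, for a pure mechanism with rule (S), soundness for Markov chains already forces soundness for all measures. Entropy does not appear in condition a).

### 2.3 The Number of Integers

**DEFINITION 2.1** (lossless code)
A mapping $\varphi:E\to\mathbb Z^d$ is *lossless for a model* $M$ if $\varphi(L)=\varphi(L')$ and $L\subset M$ imply $L'\subset M$.

This only requires that the stored sum determine whether the entered statements hold in $M$. No method of decoding and no inference rule is prescribed. A sound mechanism is lossless. In particular, imsets are lossless for all CI-structures of measures.

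**THEOREM 2.2** (second characterization)
Let $\varphi:E\to\mathbb Z^d$ be lossless for all copy models and all parity models. Then $d\ge2^n-n-1$. If equality holds, $\varphi$ is of imset type.

*Proof* **I. Witnesses exist.** Suppose $L\to e$ in the pure mechanism $\varphi$. The vectors are integral, so the corresponding conic combination can be taken rational. After clearing denominators, a repetition of $L$ has the same sum as a list containing $e$. Hence $\varphi$ is sound for the copy and parity models, and Lemma 1.1 applies.

**II. Ranks of minors.** For disjoint $M,K\subset N$ with $M\neq\emptyset$, put
$$E(M|K)=\{\langle ab|KJ\rangle;\ abJ\subset M\},$$
and let $r(M|K)$ be the rank of its image. For $v\in M$ and $m=\operatorname{card}M\ge2$ we claim that
$$r(M|K)\ge\max\{r(M\setminus v\,|\,K),\ r(M\setminus v\,|\,Kv)\}+2^{m-1}-1. \tag{2.6}$$

Let $S$ range over the $2^{m-1}-1$ sets in $\mathcal U$ with $v\in S\subset M$, and choose a pair $ab$ in each.

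- The witnesses of the parity models of these sets vanish on $E(M\setminus v|K)$. The one belonging to $T$ is nonzero at $\langle ab|K(S\setminus ab)\rangle$ only if $T\subset S$, and it is nonzero if $T=S$.
- The witnesses of the copy models vanish on $E(M\setminus v|Kv)$. They have the same triangular pattern on the triplets $\langle ab|K(M\setminus S)\rangle$.

This proves (2.6).

Consequently the excess $r(M|K)-(2^m-m-1)$ does not increase when $v$ is deleted or moved to the condition. The excess is zero for $m=1$, so $d\ge r(N|\emptyset)\ge2^n-n-1$. In the case of equality every excess is zero. In particular, $r(abc|K)=4$.

**III. Balance.** Assume equality and use the notation $Q=\{x,y,x',y'\}$ of Lemma 2.2. The witness of the copy model of $bc$ vanishes on $Q$ but not at $\langle bc|K\rangle$. So the image of $Q$ has rank at most 3, and there is a nonzero relation $z$ supported in $Q$.

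The copy models of $ab$, $ac$ and $abc$ omit from $Q$ exactly $\{x,y\}$, $\{x',y'\}$ and $\{x,x'\}$. Their witnesses show that $z(x)$, $-z(y)$, $-z(x')$ and $z(y')$ have one common nonzero sign. Thus $\varphi$ is balanced, and Lemma 2.1 applies. ∎

### 2.4 Consequences and an Example

**CONSEQUENCE 2.1** A pure mechanism which is sound for the chain models and derives the semigraphoid rules derives no implication that facial implication misses.

This is immediate from Theorem 2.1. It applies to the non-facial instances of (B.1) and (B.2) of [Studený, 1995] and to the intersection rule. It is of no help to restrict attention to binary, strictly positive or decomposable measures, since each of these classes realizes all chain models.

The next statement is projective uniqueness in the sense of polytope theory; see [McMullen, 1976].

**CONSEQUENCE 2.2** Let $\mathcal S_n$ be the cone of supermodular functions on the subsets of $N$ which vanish on sets with at most one element. Every pointed polyhedral cone whose face lattice is isomorphic to that of $\mathcal S_n$ is linearly isomorphic to $\mathcal S_n$.

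*Proof* The dual of $\mathcal S_n$ is generated by the elementary imsets. These span distinct extreme rays [Studený, 1995, Appendix A].

Let $\mathcal D$ be a cone as in the statement, regarded within its span. The lattice isomorphism matches each $u_e$ with an extreme ray of the dual $\mathcal D^*$. Choose $\varphi(e)\ne0$ on that ray. The relation $\to$ is determined by the face lattice, so it is facial implication. By Theorem 2.1, $\mathcal D^*$ is linearly isomorphic to $\mathcal S_n^*$. Now dualize. ∎

**EXAMPLE 2.1** (the assumptions matter)
Let $n=3$. For $\{i,j,k\}=N$ put $p_i=\langle jk|\emptyset\rangle$ and $q_i=\langle jk|i\rangle$. Define $\varphi(e)=-u_e$ for $e=p_3,q_3$, and $\varphi(e)=u_e$ otherwise.

The possible values $(P_1,Q_1;P_2,Q_2;P_3,Q_3)$ of a linear functional on these six vectors are exactly the solutions of
$$Q_1-P_1=Q_2-P_2=P_3-Q_3.$$
The chains of length two have the witness $(1,1;0,0;0,0)$ and its two analogues. The chains of length three have the witnesses
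$$(1,0;2,1;1,2),\qquad(2,1;1,0;1,2),\qquad(1,2;1,2;1,0).$$
So $\varphi$ is sound for all chain models, and it uses four integers.

But $\varphi(q_1)+\varphi(q_3)=\varphi(p_1)+\varphi(p_3)$. Hence $\varphi$ derives an instance of the intersection rule, which the copy model of $N$ violates. Therefore (S) cannot be dropped from Theorem 2.1, and chain models would not suffice for the equality case of Theorem 2.2.

**REMARK 2.1** (non-elementary triplets)
One might assign separate vectors to all triplets and admit them as generators. Under the semigraphoid rules and soundness for chain models, this does not enlarge the cone. Indeed, Lemma 1.1 holds with the same proof, so the cone is pointed and no triplet has the zero vector. If $\varphi(t)$ spans an extreme ray, that ray also contains $\varphi(e)$ for an elementary consequence $e$ of $t$.

## 3 AUXILIARY GENERATORS

The remaining possibility is to enlarge the cone. This includes all finitely established orderings of imsets which extend the structural ordering. The lower bound rests on the following assertion, proved in the appendices.

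**ASSERTION 3.1** For every decidable set $\Lambda$ of binary words there is a constant $c$ with the following property. Whenever $m\ge4$ and $n\ge\log m+c\log\log m$, there are a list $L_0$ and elementary triplets $e$ and $e_{j,b}$ $(1\le j\le m,\ b=0,1)$ over $n$ variables such that, for all $x\in\{0,1\}^m$,
$$x\in\Lambda\iff L_0,\ e_{1,x_1},\dots,e_{m,x_m}\models e .$$

**THEOREM 3.1** Let $g(n)$ be the least number of auxiliary generators of an exact mechanism on $n$ variables, where the vector space and $\varphi$ are arbitrary. There is a constant $C$ such that, for all sufficiently large $n$,
$$2^{2^n/n^C}\le g(n)\le2^{n^22^n}.$$
The upper bound can be achieved with $\varphi(e)=u_e$.

*Proof* **I. The upper bound.** Choose one measure for each of the finitely many CI-structures of measures. Let $L\subset E$ and $L\models e$. For a large enough integer $k$, the imset $k\sum_{l\in L}u_l-u_e$ has nonnegative scalar product with the multiinformation functions of all chosen measures. Put one such imset into $G$ for every valid pair $(L,e)$.

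The mechanism derives all valid implications. It derives no others, since the chosen multiinformation functions are nonnegative on its cone. Finally, $\operatorname{card}G\le\operatorname{card}E\cdot2^{\operatorname{card}E}$, and $\operatorname{card}E=n(n-1)2^{n-3}$.

**II. Small cones compute few functions.** Call $f:\{0,1\}^m\to\{0,1\}$ *$s$-conic* if there are vectors $g_1,\dots,g_s,v_0,v_{j,b},w\in\mathbb R^s$ such that
$$f(x)=1\iff-w\in\operatorname{cone}\Big(g_1,\dots,g_s,\ -v_0-\sum_jv_{j,x_j}\Big).$$
By Carathéodory's theorem and Cramer's rule, $f(x)$ is determined by the signs of the minors of the $s\times(s+2)$ matrix formed by $w$ and the displayed generators.

Over all $x$, these minors are at most $\mu=2^{m+2s+2}$ polynomials of degree at most $s$ in $\nu=s(s+2m+2)$ unknowns. By Warren's theorem [Warren, 1968; see Alon, 1995], $\mu\ge\nu$ such polynomials have at most $(22s\mu/\nu)^\nu$ sign vectors in $\{-,0,+\}^\mu$. So for $s\ge m$ there are $2^{O(s^3)}$ functions which are $s$-conic. Take $s=\lfloor2^{m/4}\rfloor$. For large $m$, some of the $2^{2^m}$ Boolean functions are then not $s$-conic.

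**III. Diagonalization.** This step follows the method of Stockmeyer and Meyer [2002]. Whether a given function is $s$-conic is a first-order sentence about real numbers, so it is decidable [Tarski, 1951].

Let $f_m$ be the lexicographically first function which is not $\lfloor2^{m/4}\rfloor$-conic, or zero if there is none. The set $\Lambda=\bigcup_mf_m^{-1}(1)$ is decidable. Take its constant $c$ from Assertion 3.1 and put $m=\lfloor2^n/n^c\rfloor$. The assertion applies for large $n$.

Suppose an exact mechanism has $\operatorname{card}E+\operatorname{card}G\le s=\lfloor2^{m/4}\rfloor$. Embed the span of its generators in $\mathbb R^s$, and pad the list of generators with zero vectors. Put
$$v_0=\varphi(L_0),\qquad v_{j,b}=\varphi(e_{j,b}),\qquad w=\varphi(e).$$
In Definition 1.1 the factor $k$ may equally be any nonnegative real number, since $\varphi(L)$ lies in the cone. Hence $f_m$ is $s$-conic, a contradiction.

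Thus $g(n)>\lfloor2^{m/4}\rfloor-\operatorname{card}E$. This gives the lower bound with $C=c+1$. ∎

## 4 APPENDIX A (compression of a long list)

In both appendices we also use *generalized triplets* $\langle A,B|C\rangle$, in which $A$ and $B$ may overlap but are disjoint from $C$. Such a triplet holds if $I(A;B|C)=0$. In particular, $\langle z,z|C\rangle$ says that $z$ is a function of $C$.

**LEMMA A.1** For $m\ge4$ there are a set $D$ of cardinality $\log m+O(\log\log m)$ and nonempty, pairwise incomparable sets $K_1,\dots,K_m\subset D$ such that $K_i\subset K_j\cup K_{j+1}$ only if $i\in\{j,j+1\}$.

*Proof* Put $p=\lceil\log m\rceil$. A Gray code gives distinct sets $S_1,\dots,S_m\subset\{1,\dots,p\}$ in which consecutive sets differ in one element.

Label each set by its cardinality and the sum of its elements. There are at most $(p+1)^3$ labels. Encode them as distinct $\rho$-element subsets of a register with $2\rho$ elements, where $\rho=\lceil3\log(p+1)\rceil$.

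Let $D$ consist of $\{1,\dots,p\}$ and two disjoint registers. Let $K_j$ be $S_j$ together with the code of its label, written in the register corresponding to the parity of $j$.

Suppose $K_i\subset K_j\cup K_{j+1}$, and let $j'\in\{j,j+1\}$ have the parity of $i$. Then $S_i$ and $S_{j'}$ have the same label. They are therefore subsets of $S_j\cup S_{j+1}$ which miss at most one element and have the same sum. Hence $i=j'$.

This also excludes inclusions between non-consecutive sets. Consecutive sets are incomparable because they use different registers. ∎

Let $Z_0,\dots,Z_m$ be disjoint blocks of $r$ variables each. Call a generalized triplet *local* if it lies within some *window* $Z_{j-1}Z_j$.

**LEMMA A.2** For $m\ge4$ there are a basic set of cardinality $\log m+4r+O(\log\log m)$, a list $H$ of disjoint triplets over it, and a mapping $t\mapsto t^*$ from local triplets to disjoint triplets over it, such that
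$$L\models t\iff H\cup L^*\models t^*$$
for every list $L$ of local triplets and every local triplet $t$.

The proof uses additive secret sharing [Benaloh and Leichter, 1990]. Duplicating variables to make triplets disjoint is an idea of Li [2022].

*Proof* The basic set consists of $D$, one variable $W$, and two banks of $2r$ *ports* each. Let $\Pi$ be the set of all ports and $\Pi_j$ the bank corresponding to the parity of $j$. Divide each bank into $r$ pairs. To the $i$-th variable $z$ of $Z_j$ assign the $i$-th pair $z',z''$ of $\Pi_j$.

For each local $t=\langle A,B|C\rangle$, fix a window $Z_{j-1}Z_j$ containing it and put
$$t^*=\langle A',B''\,|\,C'K_j\rangle .$$
The list $H$ consists of:

1. $\langle W,D|\emptyset\rangle$;
2. $\langle\pi,\Pi\setminus\pi\,|\,WK_j\rangle$ for every port $\pi$ and every $j$;
3. $\langle W,z'|z''K_j\rangle$ and $\langle W,z''|z'K_j\rangle$ for every $j$ and $z\in Z_{j-1}Z_j$;
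4. $\langle W\Pi_j,K_{j+1}\setminus K_j\,|\,K_j\rangle$ and $\langle W\Pi_j,K_j\setminus K_{j+1}\,|\,K_{j+1}\rangle$ for $1\le j<m$.

**I. Suppose $L\models t$.** Take a measure satisfying $H\cup L^*$, and fix a value $d$ of $D$ with positive probability. Let $P_j$ be the conditional distribution of $(W,\Pi)$ given that $K_j$ takes the values prescribed by $d$.

By 1, $W$ has the same distribution under every $P_j$. By 4, $P_j$ and $P_{j+1}$ agree on $(W,\Pi_j)$. So for $z\in Z_j$ we may define $\zeta_z(w)$ as the conditional distribution of $z'$ given $W=w$, using either window containing $z$. All the $\zeta_z=\zeta_z(W)$ are finite-valued variables on one probability space.

Work under $P_j$ with $z\in Z_{j-1}Z_j$. Define $\eta_z(w)$ in the same way from $z''$. If $(W,z'')=(w,b)$ has positive probability, the conditional distribution of $z'$ given this event equals $\zeta_z(w)$ by 2. By 3 it depends only on $b$. Hence $\zeta_z$ is a function of $z''$.

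Two values of $W$ with the same $\eta_z$ share a possible value $b$, so $\zeta_z$ is also a function of $\eta_z$. By symmetry, $\zeta_z$ and $\eta_z$ determine each other. Thus each of $z',z''$ determines $\zeta_z$, and its conditional distribution given $W$ depends only on $\zeta_z$.

By 2 the ports are independent given $W$. Write $\zeta_\pi=\zeta_z$ for $\pi=z',z''$. The Shannon entropy of a set $S$ of ports therefore satisfies
$$\mathsf H(S)=\mathsf H(\zeta_\pi:\pi\in S)+\sum_{\pi\in S}\mathsf H(\pi\,|\,\zeta_\pi).$$
The last sums cancel in the conditional mutual information of disjoint sets of ports. So under $P_j$,
$$I(A';B''|C')=I(\zeta_A;\zeta_B|\zeta_C).$$

It follows that the variables $\zeta_z$ satisfy $L$, and hence $t$. The left side therefore vanishes for $t$. Since $d$ was arbitrary, $t^*$ holds.

**II. Suppose variables $\zeta_z$ satisfy $L$ but not $t$.** Regard their values as elements of one finite abelian group, and put $W=(\zeta_z)_z$.

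Take uniform keys $\kappa'_z,\kappa''_z$, independent of each other and of $W$. Let $\kappa_j$ be the tuple of keys belonging to $Z_j$. The first port of a pair holds the values $\zeta_z+\kappa_z'$ for all $z$ assigned to that pair. The second port holds the values $\zeta_z+\kappa_z''$.

Independently for every $j$, split $(\kappa_{j-1},\kappa_j)$ into additive shares, one for each element of $K_j$, distributed uniformly subject to their sum. Each variable of $D$ holds all its shares.

A proper subset of the shares of one splitting carries no information. So, as far as $W$ and the keys are concerned, conditioning on $U\subset D$ amounts to conditioning on those $(\kappa_{j-1},\kappa_j)$ for which $K_j\subset U$.

Statement 1 is clear. Given $K_j$, exactly $\kappa_{j-1}$ and $\kappa_j$ are known. Each port then consists of a known translate of one $\zeta_z$ from that window, together with its own independent uniform noise. This gives 2 and 3. It also shows that the image of a local triplet holds iff the triplet holds for the $\zeta_z$.

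By Lemma A.1, $K_j\cup K_{j+1}$ reveals exactly $\kappa_{j-1},\kappa_j,\kappa_{j+1}$. Among these, only $\kappa_j$ is used in the bank $\Pi_j$, and it is revealed by each of $K_j$ and $K_{j+1}$. This gives 4. Hence $H\cup L^*$ holds and $t^*$ fails. ∎

## 5 APPENDIX B (proof of Assertion 3.1)

We pass from machines to monoids as in [Post, 1947] and [Gurevich, 1966]. We then pass to random variables by the approach of Herrmann [1995], Li [2023], and Kühne and Yashfe [2022]. A full argument is given because Lemma A.2 needs a list of local triplets.

**I. A monoid.** Take a deterministic Turing machine deciding $\Lambda$, with halting accepting state $\theta$. Write configurations as words with end markers and exactly one state letter. The initial word for $x$ is
$$w=\ \triangleright\, s_0\,x\,\triangleleft\ =w_1\cdots w_{m+3}.$$
A move replaces a factor $asb$, where $s$ is a non-halting state, by a word $\rho(a,s,b)$ with exactly one state letter.

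Add a letter $\tau$. Let $\mathcal M$ be the monoid in which $\tau$ commutes with every letter and $asb=\tau\rho(a,s,b)$ for every move. If $x\in\Lambda$, then $w$ equals in $\mathcal M$ a word containing $\theta$.

Let $x\notin\Lambda$, and suppose the run ends after $T$ steps in the word $w_*$. Consider the words with one state letter and $k\le T$ letters $\tau$ which, after these $k$ letters are erased, are rewritten to $w_*$ in exactly $T-k$ moves.

This set contains $w$. By determinism it is closed under the defining relations in both directions. It is finite, because each word has finitely many predecessors. None of its words contains $\theta$, because no move applies to such a word and $w_*$ is rejecting.

Hence $w$ has finitely many left divisors in $\mathcal M$. Take them as a basis of a vector space $V$ over the two-element field. Let $g\in\mathcal M$ send a basis element $v$ to $vg$ if this is again a left divisor of $w$, and to zero otherwise. This is a linear right action of $\mathcal M$ in which $\theta$ acts as zero and $w$ does not.

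**II. Equations.** As *symbols* take all letters, all prefixes of the sides of the defining relations (including the empty word $\varepsilon$), and new symbols $y_0,\dots,y_{m+3}$. Impose the following equations, each of the form $g\cdot h=k$:

- $\varepsilon\cdot g=g$ and $g\cdot\varepsilon=g$ for every symbol $g$;
- $v\cdot\sigma=v\sigma$ for every such prefix $v\sigma$ ending in a letter $\sigma$;
- $v\cdot\varepsilon=v'$ for every defining relation $v=v'$;
- $\varepsilon\cdot\varepsilon=y_0$, and $y_{j-1}\cdot w_j=y_j$ for $1\le j\le m+3$.

Write $y=y_{m+3}$.

**III. Triplets.** Introduce variables $X_1,X_2,X_3$, and variables $g^{12},g^{23},g^{13}$ for every symbol $g$. Let the list $L_x$ state that:

- $X_1,X_2,X_3$ are independent;
- each $g^{ij}$ is independent of $X_i$ and is a function of $X_iX_j$, while $X_j$ is a function of $X_ig^{ij}$;
- each $\varepsilon^{ij}$ is independent of $X_j$, and $X_i$ is a function of $X_j\varepsilon^{ij}$;
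- $k^{13}$ is a function of $g^{12}h^{23}$ for every equation $g\cdot h=k$;
- $X_2$ is a function of $\theta^{12}$.

Let $t$ state that $X_2$ is a function of $y^{12}$. We claim that $L_x\models t$ iff $x\in\Lambda$.

If $x\notin\Lambda$, take $X_1,X_2,X_3$ independent and uniform on $V$. Let $y_j$ act as $w_1\cdots w_j$, and put $g^{ij}=X_j-X_ig$. Then $k^{13}=h^{23}+g^{12}h$ for every equation, and the other statements of $L_x$ are immediate. Since $w$ does not act as zero, $t$ fails.

If $x\in\Lambda$, take any measure satisfying $L_x$ and fix an outcome $o$ of positive probability. Let $\Omega_i$ be the support of $X_i$. For $\omega\in\Omega_i$, the event
$$X_i=\omega,\qquad g^{ij}=g^{ij}(o)$$
has positive probability, and $X_j$ is constant on it. Denote that constant by $f_g^{ij}(\omega)$. Almost surely,
$$g^{ij}=g^{ij}(o)\iff X_j=f_g^{ij}(X_i). \tag{5.1}$$

Every point of $\Omega_1\times\Omega_2\times\Omega_3$ has positive probability. Let $g\cdot h=k$ be an equation, and consider a point with $X_2=f_g^{12}(X_1)$ and $X_3=f_h^{23}(X_2)$. There $g^{12}$ and $h^{23}$ have the same values as at $o$, and hence so does $k^{13}$. This proves $f_k^{13}=f_h^{23}\circ f_g^{12}$.

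The third group of statements makes $f_\varepsilon^{12}$ and $f_\varepsilon^{23}$ bijections. Use them to identify the three supports. The equations $\varepsilon\cdot g=g$ and $g\cdot\varepsilon=g$ then show that $f_g^{12}=f_g^{13}=f_g^{23}$. The remaining equations show that these maps define a right action of $\mathcal M$, in which $f_y^{12}$ is the action of $w$.

The letter $\theta$ acts as a constant map, by the last statement of $L_x$. Since $w$ equals a word containing $\theta$, the map $f_y^{12}$ is constant. By (5.1), $X_2$ is constant on the event $y^{12}=y^{12}(o)$. As $o$ was arbitrary, $t$ holds.

**IV. Compression.** The number of variables not attached to any $y_j$ depends only on the machine. Let the block $Z_j$ consist of the three variables of $y_j$ and a copy of each of those other variables. Add statements that corresponding copies in consecutive blocks are functions of each other. Then $L_x$ and $t$ can be written with local triplets, and the block size is independent of $m$.

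Apply Lemma A.2 with $m+3$ windows. The word $x$ affects exactly one functional dependence for each bit. The images of functional dependences, including $t^*$, are elementary triplets. They give the $e_{j,b}$ and $e$.

Replace $H$ and the images of all other premises by equivalent elementary triplets to obtain $L_0$. The number of variables is at most $\log m+c\log\log m$, where $c$ depends only on $\Lambda$. Adding unused variables does not change probabilistic implication. ∎

## CONCLUSIONS

### Contribution

1. Facial implication is the only implication of a pure additive mechanism which derives the semigraphoid rules and is sound for Markov chains. Even the vectors are forced, up to a linear isomorphism and positive factors (Theorem 2.1).
2. An additive integer code which is lossless for the copy and parity models needs $2^n-n-1$ coordinates. This minimum characterizes imsets once more (Theorem 2.2).
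3. For each $n$, a finitely generated cone fits probabilistic implication for finite-valued variables exactly. The least number of auxiliary generators satisfies $\log\log g(n)=n+O(\log n)$, even when the translation of statements may be chosen freely (Theorem 3.1).

### Tasks to be Solved

1. The two bounds on $\log g(n)$ differ by a polynomial factor in $n$, and its exact order is not determined here.
2. Theorem 3.1 does not cover implication within the strictly positive measures or the binary measures.
3. Example 2.1 suggests classifying all pure mechanisms of rank $2^n-n-1$ which are sound for Markov chains, without assuming (S).
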